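# Worst-case CoVaR, CoES and conditional distortion riskmetrics for every correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Public summary**

- The worst-case CoVaR and CoES under mean–covariance information are found in closed form for every correlation, when the conditioning loss has no atom at its VaR. This answers an open question of Mao, Zhao and Wu.
- The result is a case of one formula for sums of conditional distortion riskmetrics over quantile bands, under a square-integrability condition.
- The case with atoms is also solved, and an exact criterion for the sharpness of Cantelli's bound is given for several institutions with nonsingular covariance.

**Abstract:** We study systemic risk measures of a loss $Y$ conditional on the state of a loss $X$, when only the means, the variances and the correlation $\rho$ are known. Assuming that $X$ has no atom at its value-at-risk, Mao, Zhao and Wu showed that the worst-case conditional value-at-risk (CoVaR) and conditional expected shortfall (CoES) equal Cantelli's bound if $\rho>0$, and asked for their values if $\rho\le0$. Under the same assumption, we give a common closed form for all $\rho\in[-1,1]$. Cantelli's bound is sharp exactly down to an explicit negative correlation. More generally, we determine the worst and best cases of sums of distortion riskmetrics of $Y$ conditional on finitely many disjoint quantile bands of $X$, with no atoms at the band endpoints. The distortions satisfy a square-integrability condition but need not be concave, monotone or continuous. For CoVaR and CoES we also find the worst case when atoms are allowed. Finally, when at least one of several institutions is in distress, we characterize the positive definite covariance matrices for which Cantelli's bound is sharp, again with no atoms at the VaRs.

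**Keywords:** conditional value-at-risk; conditional expected shortfall; distortion riskmetric; distributional uncertainty

**2020 Mathematics Subject Classification:** 90C17; 91G70

## 1 Introduction

A systemic risk measure describes the loss $Y$ of a system when the loss $X$ of an institution is large. CoVaR was introduced by Adrian and Brunnermeier [1]. In the form used in Refs. [2, 3], it and its tail average are

$$\mathrm{CoVaR}_{\alpha,\beta}(Y|X)=\inf\{y:\mathbb P(Y\le y\mid X\ge \mathrm{VaR}_\alpha(X))>\beta\},$$

$$\mathrm{CoES}_{\alpha,\beta}(Y|X)=\frac1{1-\beta}\int_\beta^1\mathrm{CoVaR}_{\alpha,u}(Y|X)\,\mathrm du,$$

where $\alpha,\beta\in(0,1)$. The conditional mean on the same event is the marginal expected shortfall (MES) [4]. All three are conditional distortion risk measures in the sense of Dhaene et al. [5]. Conditioning on general quantile bands appears in Ref. [6].

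The joint distribution is seldom known, so one asks for the worst value compatible with given moments. For a single loss this is well understood. The worst-case VaR and ES equal Cantelli's bound [7, 8], and there are extensions to law-invariant coherent risk measures [9] and nonconcave distortions [10, 11]. Recent work treats distorted utilities and additional shape constraints [12, 13]. For MES, Chen et al. [14] obtained bounds when the marginal distributions are known.

The closest work is that of Mao, Zhao and Wu [15]. They fix the means $\mu_1,\mu_2$, the standard deviations $\sigma_1,\sigma_2>0$ and the correlation $\rho$ of $(X,Y)$, and assume that $X$ has no atom at $\mathrm{VaR}_\alpha(X)$. Throughout, put

$$\tau=\beta(1-\alpha),\qquad \nu=\alpha+\tau,\qquad r=1-\nu,\qquad \rho_*=\sqrt{\frac{\tau r}{\alpha+\tau r}}.$$

Their Theorem 3.2 states that the worst-case CoVaR and CoES equal Cantelli's bound $\mu_2+\sigma_2\sqrt{\nu/r}$ if $\rho>0$. They also compute the worst-case CoVaR at $\rho=-1$, and pose the range $\rho\le0$ as an open question. We know of no later solution.

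We prove that, under their assumption, both worst cases equal $\mu_2+\sigma_2\Psi(\rho)$, where

$$\Psi(\rho)=\begin{cases}\sqrt{\dfrac\nu r}, & -\rho_*\le\rho\le1,\\[3mm] |\rho|\sqrt{\dfrac{\tau}{1-\tau}}+\sqrt{\dfrac{\alpha(1-\rho^2)}{r(1-\tau)}}, & -1\le\rho<-\rho_*.\end{cases}\tag{1}$$

This is Theorem 3.2 below. It follows from Theorem 3.1, which treats sums of conditional distortion riskmetrics under a square-integrability condition. That theorem also gives best cases and differences between a distress state and a benchmark state. Theorem 3.3 allows atoms, and Theorem 3.4 concerns several institutions.

Two of our tools come from the univariate theory. Concave envelopes go back to Moriguti [16] and are central in Refs. [10, 11]. Projection onto a cone of monotone functions is used in Refs. [17, 18]. Here we project onto a different cone, which records only the order between the bands of $X$. Both the projection and its residual are monotone within each band, so the envelope bound stays sharp under the correlation constraint.

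## 2 Preliminaries

We write $\mathrm{VaR}_u$ and $\mathrm{VaR}^+_u$ for the left and right quantiles. A random variable is *standardized* if it has mean 0 and variance 1. Functions on $(0,1)$ are regarded as random variables under Lebesgue measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. Let $\iota(t)=t$. Only laws matter in our problems, so we enlarge the probability space when convenient.

### 2.1 Conditional distortion riskmetrics

For $h:[0,1]\to\mathbb R$ of bounded variation with $h(0)=0$, the distortion riskmetric [19] is

$$I_h(Z)=\int_0^\infty h(\mathbb P(Z>x))\,\mathrm dx+\int_{-\infty}^0\big(h(\mathbb P(Z>x))-h(1)\big)\,\mathrm dx .$$

Let $h^*$ be the least concave majorant of $h$. It agrees with $h$ at 0 and 1. Let $\mathcal H$ be the class of those $h$ for which $h^*$ and $(-h)^*$ are absolutely continuous on $[0,1]$ with square-integrable derivatives. For example, $h(t)=\mathbf 1_{\{t\ge1-\beta\}}$ gives $\mathrm{VaR}_\beta^+$, and $h(t)=\min\{t/(1-\beta),1\}$ gives $\mathrm{ES}_\beta$. The class also covers range VaR, inter-quantile ranges and the Gini deviation.

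For $h\in\mathcal H$, the function $\gamma_h(u)=(h^*)'(1-u)$ is nondecreasing, and

$$I_h(Z)\le I_{h^*}(Z)=\int_0^1\gamma_h(u)\,\mathrm{VaR}_u(Z)\,\mathrm du,\qquad Z\in L^2.\tag{2}$$

Applying this also to $-h$ shows that $I_h$ is finite on $L^2$. We have $I_h(c+c'Z)=c\,h(1)+c'I_h(Z)$ for $c'>0$. Writing $h$ as a difference of nondecreasing functions shows that $I_h$ is Lipschitz on $L^\infty$.

Fix $m\ge2$ and levels $0=\alpha_0<\dots<\alpha_m=1$. Put $J_j=(\alpha_{j-1},\alpha_j)$ and $p_j=\alpha_j-\alpha_{j-1}$. The *bands* of $X$ are the events

$$A_j=\{q_{j-1}\le X<q_j\},\qquad q_j=\mathrm{VaR}_{\alpha_j}(X)\ \ (0<j<m),\quad q_0=-\infty,\quad q_m=\infty.$$

For $h_1,\dots,h_m\in\mathcal H$, define

$$\mathcal R(Y|X)=\sum_{j=1}^m I_{h_j}(Y\mid A_j),\tag{3}$$

where each term is evaluated under the conditional law. CoVaR, CoES and MES correspond to $m=2$, $\alpha_1=\alpha$ and $h_1=0$.

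Let $\mathcal M_\rho$ be the set of all laws of $(X,Y)$ with parameters $\mu_1,\mu_2,\sigma_1,\sigma_2,\rho$. Let $\mathcal F_\rho\subset\mathcal M_\rho$ consist of those for which $X$ has no atom at $q_1,\dots,q_{m-1}$, so that $\mathbb P(A_j)=p_j$. For $m=2$ this is the uncertainty set of Ref. [15].

### 2.2 The cone of ordered bands

Let $K$ be the set of $x\in L^2(0,1)$ for which there are real numbers $c_1\le\dots\le c_{m-1}$ with $c_{j-1}\le x\le c_j$ a.e. on $J_j$, where $c_0=-\infty$ and $c_m=\infty$. This is a closed convex cone, and $K\cap(-K)$ consists of the constants.

**Lemma 2.1.** Let $w\in L^2(0,1)$, $v=w-\int_0^1 w$ and $\varepsilon\in\{+1,-1\}$. Let $P_\varepsilon$ be the metric projection of $v$ onto $\varepsilon K$.

(i) $\int_0^1P_\varepsilon=0$, $\langle v-P_\varepsilon,P_\varepsilon\rangle=0$, and $\langle v-P_\varepsilon,\varepsilon x\rangle\le0$ for all $x\in K$.

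(ii) On each $J_j$, both $P_\varepsilon$ and $v-P_\varepsilon$ are nondecreasing functions of $v$.

(iii) We have

$$\|v\|^2-\|P_\varepsilon\|^2=\min_{c_1\le\dots\le c_{m-1}}\sum_{j=1}^{m-1}\Big(\int_{J_j}(\varepsilon w-c_j)_+^2+\int_{J_{j+1}}(c_j-\varepsilon w)_+^2\Big).\tag{4}$$

**Proof.** The last two relations in (i) characterize the projection onto a closed convex cone. Taking $x=\pm1$ gives the first.

For fixed thresholds $c_j$, the nearest function to $\varepsilon v$ is obtained by truncating $\varepsilon v$ to $[c_{j-1},c_j]$ on $J_j$. Taking the thresholds of $\varepsilon P_\varepsilon\in K$ shows that $P_\varepsilon$ is, on each $J_j$, a truncation of $v$ to an interval. A truncation is nondecreasing and 1-Lipschitz, which proves (ii). Both sides of (4) equal the squared distance from $\varepsilon w$ to $K$. ∎

For $0\le a\le s$ and $\rho\in[-1,1]$, define the continuous function

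$$\Phi(s,a,\rho)=\begin{cases}s,&|\rho|s\le a,\\ |\rho|a+\sqrt{(1-\rho^2)(s^2-a^2)},&|\rho|s>a.\end{cases}$$

From now on, $\varepsilon=+1$ if $\rho\ge0$ and $\varepsilon=-1$ if $\rho<0$.

**Lemma 2.2.** Let $X,Y$ be standardized with correlation $\rho$, and let $0\le a\le s$. If $\mathbb E[W^2]\le s^2$ and $\varepsilon\mathbb E[WX]\le a$, then $\mathbb E[WY]\le\Phi(s,a,\rho)$. When $|\rho|s\ge a$, equality requires $\varepsilon\mathbb E[WX]=a$.

**Proof.** Put $t=\varepsilon\mathbb E[WX]\in[-s,a]$. By the Cauchy–Schwarz inequality,

$$\mathbb E[WY]=|\rho|t+\mathbb E[(W-t\varepsilon X)(Y-\rho X)]\le|\rho|t+\sqrt{(1-\rho^2)(s^2-t^2)}.$$

The right side is strictly increasing on $[-s,|\rho|s]$, and its maximum over $[-s,s]$ is $s$, attained at $t=|\rho|s$. ∎

## 3 Worst-case values under mean–covariance information

### 3.1 General distortions

We first approximate a distortion by step weights. The large values at the two ends will prevent the projections from vanishing.

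**Lemma 3.1.** Let $h\in\mathcal H$ and $\delta,M>0$. There are a partition of $(0,1)$ into finitely many intervals and a nondecreasing function $\hat\gamma$, constant on each interval, such that:

(i) $\|\hat\gamma-\gamma_h\|\le\delta$;

(ii) $\hat\gamma<-M$ on the first interval and $\hat\gamma>M$ on the last;

(iii) $|I_h(Q)-\langle\hat\gamma,Q\rangle|\le\delta\|Q\|$ for every nondecreasing $Q$ that is constant on each interval.

**Proof.** The value $h^*(t)$ is the supremum of $\lambda h(t_1)+(1-\lambda)h(t_2)$ over convex combinations $t=\lambda t_1+(1-\lambda)t_2$. Hence there are increasing finite sets $T_n\supset\{0,1\}$ such that the least concave majorants $g_n$ of $h|_{T_n}$ increase to $h^*$ at every rational point. By concavity they converge everywhere, and $\gamma_n:=\gamma_{g_n}\to\gamma_h$ a.e.

Since $g_n\le h^*$ with equality at 0 and 1, (2) gives

$$\|\gamma_n\|^2=I_{g_n}(\gamma_n)\le I_{h^*}(\gamma_n)=\langle\gamma_h,\gamma_n\rangle.$$

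Thus $\|\gamma_h-\gamma_n\|^2\le\|\gamma_h\|^2-\|\gamma_n\|^2$, and Fatou's lemma gives $\gamma_n\to\gamma_h$ in $L^2$. Fix $n$ with $\|\gamma_n-\gamma_h\|\le\delta/2$.

The function $g_n$ is piecewise linear, and $e=h-g_n$ vanishes at 0, at 1 and at each kink of $g_n$. The bounds $-(-h)^*\le h\le h^*$ and the Cauchy–Schwarz inequality give $|e(\eta)|+|e(1-\eta)|=o(\sqrt\eta)$ as $\eta\downarrow0$.

Let the partition points $u_i$ be $0,\eta,1-\eta,1$ and the points $u$ for which $1-u$ is a kink of $g_n$. Define

$$\tilde\gamma=\frac{h(1-u_{i-1})-h(1-u_i)}{u_i-u_{i-1}}\quad\text{on }(u_{i-1},u_i).$$

By the definition of $I_h$, we have $I_h(Q)=\langle\tilde\gamma,Q\rangle$ for every $Q$ as in (iii). For small $\eta$ all intervals have length at least $\eta$, so

$$\|\tilde\gamma-\gamma_n\|^2\le \frac{4\big(e(\eta)^2+e(1-\eta)^2\big)}{\eta}\to0 .$$

Set $\hat\gamma=\gamma_n+\eta^{-1/4}(\mathbf 1_{(1-\eta,1)}-\mathbf 1_{(0,\eta)})$. Then $\|\hat\gamma-\gamma_n\|=\sqrt2\,\eta^{1/4}$, and (i)–(iii) hold for small $\eta$. ∎

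To the functional (3) we attach the weight

$$w(\alpha_{j-1}+p_ju)=\gamma_{h_j}(u)/p_j,\qquad u\in(0,1),\quad j=1,\dots,m.\tag{5}$$

With $v$ and $P_\pm$ as in Lemma 2.1, put $s=\|v\|$ and $a_\pm=\|P_\pm\|$. By (4), each of $a_\pm$ is given by a convex minimization in $m-1$ variables.

**Theorem 3.1.** For $h_1,\dots,h_m\in\mathcal H$ and every $\rho\in[-1,1]$,

$$\sup_{\mathcal F_\rho}\mathcal R(Y|X)=\mu_2\sum_{j=1}^mh_j(1)+\sigma_2\,\Phi(s,a_\varepsilon,\rho).$$

In particular, the supremum does not change when each $h_j$ is replaced by $h_j^*$. The infimum is minus the supremum for $-h_1,\dots,-h_m$.

**Proof.** We may assume that $X$ and $Y$ are standardized.

*Step 1: upper bound.* By the distributional transform [20], there is a variable $U$, uniform on $(0,1)$ given each $A_j$, such that on $A_j$ the loss $Y$ equals its conditional quantile at level $U$. Put $V=\alpha_{j-1}+p_jU$ on $A_j$. Then $V$ is uniform and $\{V\in J_j\}=A_j$ a.s. By (2),

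$$\mathcal R(Y|X)\le\mathbb E[w(V)Y]=\mathbb E[v(V)Y].$$

The function $x(t)=\mathbb E[X\mid V=t]$ lies in $K$, with thresholds $q_j$. Lemma 2.1(i) gives

$$\varepsilon\mathbb E[v(V)X]=\langle v,\varepsilon x\rangle\le\langle P_\varepsilon,\varepsilon x\rangle=\mathbb E[P_\varepsilon(V)\,\varepsilon X]\le a_\varepsilon.\tag{6}$$

Lemma 2.2 now yields $\mathcal R(Y|X)\le\Phi(s,a_\varepsilon,\rho)$.

*Step 2: discretization.* Fix $\delta>0$. Apply Lemma 3.1 to each $h_j$ with a sufficiently small tolerance, and assemble the results as in (5). This divides each $J_j$ into finitely many cells. Call a function *regular* if it is constant on cells and nondecreasing on each $J_j$. We obtain a regular $\hat w$ with $\|\hat w-w\|\le\delta$ such that, for all regular $y$,

$$\Big|\sum_jI_{h_j}(y\mid J_j)-\langle\hat w,y\rangle\Big|\le\delta\|y\|.\tag{7}$$

Define $\hat v,\hat P_\pm,\hat s,\hat a_\pm$ from $\hat w$. Projections are 1-Lipschitz, so $|\hat s-s|\le\delta$ and $|\hat a_\pm-a_\pm|\le\delta$. By Lemma 2.1(ii), $\hat P_\pm$ and $\hat v-\hat P_\pm$ are regular.

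Since $|\int\hat w|\le\|w\|+\delta$, taking $M$ large ensures that $\hat v$ is positive on one cell of $J_m$ and negative on another. The indicators of both cells lie in $K$. By Lemma 2.1(i), $\hat a_+>0$ and $\hat a_->0$.

*Step 3: an extremal pair.* We construct standardized step functions $x\in K$ and $y$, with $y$ regular, such that

$$\langle x,y\rangle=\rho,\qquad\langle\hat v,y\rangle=\Phi(\hat s,\hat a_\varepsilon,\rho).\tag{8}$$

Case 1: $|\rho|\hat s\le\hat a_\varepsilon$. Take $y=\hat v/\hat s$. For $\lambda\in[0,1]$, the function $x^\lambda=\lambda\hat P_+-(1-\lambda)\hat P_-$ lies in $K$ and has mean zero. It is nonzero, because $\hat P_\pm$ are nonzero with mean zero and $K\cap(-K)$ contains only constants. The ratio $\langle x^\lambda,y\rangle/\|x^\lambda\|$ moves continuously from $-\hat a_-/\hat s$ to $\hat a_+/\hat s$, so it equals $\rho$ for some $\lambda$. Take $x=x^\lambda/\|x^\lambda\|$.

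Case 2: $|\rho|\hat s>\hat a_\varepsilon$. Then $\hat v\ne\hat P_\varepsilon$. Take

$$x=\varepsilon\frac{\hat P_\varepsilon}{\hat a_\varepsilon},\qquad y=|\rho|\frac{\hat P_\varepsilon}{\hat a_\varepsilon}+\sqrt{1-\rho^2}\,\frac{\hat v-\hat P_\varepsilon}{\|\hat v-\hat P_\varepsilon\|}.$$

The function $y$ is a nonnegative combination of regular functions, and (8) follows from Lemma 2.1(i).

*Step 4: removing atoms.* For $\kappa>0$, let $x_\kappa$ be the standardization of $x+\kappa\iota$. It has no atoms, and its bands are $J_1,\dots,J_m$ up to null sets. For small $\kappa$, put

$$y_\kappa=\rho x_\kappa+\sqrt{1-\rho^2}\,\frac{y-\langle y,x_\kappa\rangle x_\kappa}{\|y-\langle y,x_\kappa\rangle x_\kappa\|},\tag{9}$$

omitting the last term if $|\rho|=1$. The law of $(x_\kappa,y_\kappa)$ lies in $\mathcal F_\rho$, and $y_\kappa\to y$ uniformly as $\kappa\downarrow0$. Each $I_{h_j}$ is Lipschitz on $L^\infty$, so (7) and (8) give

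$$\sup_{\mathcal F_\rho}\mathcal R\ge\Phi(\hat s,\hat a_\varepsilon,\rho)-\delta.$$

Letting $\delta\downarrow0$ finishes the proof. ∎

### 3.2 CoVaR, CoES and related measures

We now answer the question of Ref. [15].

**Theorem 3.2.** For $\alpha,\beta\in(0,1)$ and $\rho\in[-1,1]$,

$$\sup_{\mathcal F_\rho}\mathrm{CoVaR}_{\alpha,\beta}(Y|X)=\sup_{\mathcal F_\rho}\mathrm{CoES}_{\alpha,\beta}(Y|X)=\mu_2+\sigma_2\Psi(\rho),$$

with $\Psi$ given by (1). The value equals Cantelli's bound if and only if $\rho\ge-\rho_*$. Each supremum is attained in $\mathcal F_\rho$ if and only if $-\rho_*<\rho<1$.

**Proof.** The two distortions have the same concave majorant, and $w=\mathbf 1_{(\nu,1)}/r$. Thus $s^2=\nu/r$. Since $w\in K$, we have $a_+=s$. By (4), with $c=-c_1$,

$$s^2-a_-^2=\min_c\big\{\alpha c_+^2+\tau(-c)_+^2+r(1/r-c)_+^2\big\}=\frac{\alpha}{r(1-\tau)},$$

and the minimizer is $c=1/(1-\tau)$. Hence

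$$P_-=\frac{\tau-\mathbf 1_{(\alpha,\nu)}}{1-\tau},\qquad a_-^2=\frac\tau{1-\tau}.$$

The identity $\nu(1-\tau)=\alpha+\tau r$ gives $a_-/s=\rho_*$. Theorem 3.1 yields the value, and $\Phi(s,a,\rho)<s$ whenever $|\rho|s>a$.

Let $-\rho_*<\rho<1$ and $y=v/s$. The function $\lambda P_+-(1-\lambda)P_-+\kappa\iota$ has no atoms, and its distress event is $(\alpha,1)$. Its correlation with $y$ is continuous in $\lambda$. As $\kappa\downarrow0$, this correlation tends to $-\rho_*$ at $\lambda=0$ and to 1 at $\lambda=1$. So it equals $\rho$ for some $\kappa>0$ and $\lambda$. For this pair, CoVaR and CoES both equal $s$.

Let $\rho=1$ or $\rho\le-\rho_*$, and suppose that a standardized pair attains either supremum. By Lemma 2.2, equality holds throughout (6), so $X=\varepsilon P_\varepsilon(V)/a_\varepsilon$. This variable takes two values, and the smaller has probability $\nu$ or $1-\tau$. Both numbers exceed $\alpha$, so $X$ has an atom at $\mathrm{VaR}_\alpha(X)$, a contradiction. ∎

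**Remark 3.1.** Let $S=X_1+\dots+X_n$, where only the mean vector and covariance matrix of the portfolio are known. By Popescu's projection property [21], used in the same way in Ref. [15], $(X_i,S)$ can have any law with the induced first two moments. Theorems 3.1 and 3.2 therefore solve the portfolio problems whenever $X_i$ and $S$ have positive variance.

Theorem 3.1 also covers contribution measures. For $0<\ell<\ell'\le\alpha$, put $d=\beta(\ell'-\ell)$ and define

$$\Delta\mathrm{CoVaR}=\mathrm{CoVaR}_{\alpha,\beta}(Y|X)-\mathrm{VaR}^+_\beta\big(Y\mid \mathrm{VaR}_\ell(X)\le X<\mathrm{VaR}_{\ell'}(X)\big).$$

Here the benchmark state is a quantile band of $X$, for example one around the median.

**Corollary 3.1.** For every $\rho\in[-1,1]$, the supremum over $\mathcal F_\rho$ of each functional below is $\mu_2\int_0^1w+\sigma_2\Phi(s,a_\varepsilon,\rho)$. The rows with a minus sign give best cases.

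| Functional | $w$ | $s^2$ | $a_+^2$ | $a_-^2$ |
|---|---|---|---|---|
| MES | $\mathbf 1_{(\alpha,1)}/(1-\alpha)$ | $\alpha/(1-\alpha)$ | $s^2$ | $0$ |
| $-$CoES, $-$MES | $-\mathbf 1_{(\alpha,1)}/(1-\alpha)$ | $\alpha/(1-\alpha)$ | $0$ | $s^2$ |
| $-$CoVaR | $-\mathbf 1_{(\alpha,\nu)}/\tau$ | $(1-\tau)/\tau$ | $r/\nu$ | $s^2$ |
| $\Delta$CoVaR | $\mathbf 1_{(\nu,1)}/r-\mathbf 1_{(\ell,\ell+d)}/d$ | $1/r+1/d$ | $1/r+1/(\ell+d)$ | $0$ |

**Proof.** The weights follow from (5). An entry $a_\pm^2=s^2$ holds because $\pm w\in K$. An entry $a_\pm^2=0$ holds because $\pm\langle v,x\rangle\le0$ for all $x\in K$. In the third row, (4) is minimized at $c_1=-1/\nu$ with value $\alpha/(\tau\nu)$, so $a_+^2=r/\nu$.

In the last row, put $P=\mathbf 1_{(\nu,1)}/r-\mathbf 1_{(0,\ell+d)}/(\ell+d)\in K$. The difference $w-P$ has integral zero and is supported on $(0,\ell+d)$, where $P$ is constant. It is positive on the first band and nonpositive on the second. Hence $\langle w-P,P\rangle=0$ and $\langle w-P,x\rangle\le0$ for $x\in K$, so $P=P_+$. ∎

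### 3.3 Distributions with atoms

If $X$ has an atom at its VaR, the distress event can have probability $p>1-\alpha$. Put

$$s_p^2=\frac{1-p(1-\beta)}{p(1-\beta)},\qquad a_p^2=\frac{p\beta}{1-p\beta},\qquad\bar p=\min\Big\{1,\frac{1-\alpha}\beta\Big\}.$$

Note that $a_p\le s_p$ for $p\le1$, and that $s_p$ is strictly decreasing in $p$.

**Theorem 3.3.** Over $\mathcal M_\rho$, the suprema of $\mathrm{CoVaR}_{\alpha,\beta}$ and $\mathrm{CoES}_{\alpha,\beta}$ coincide. They equal Cantelli's bound if and only if $\rho\ge-\rho_*$. For $\rho<0$ they equal

$$\mu_2+\sigma_2\max_{1-\alpha\le p\le\bar p}\Phi(s_p,a_p,\rho).\tag{10}$$

**Proof.** Standardize $X$ and $Y$. Let $q=\mathrm{VaR}_\alpha(X)$, $A=\{X\ge q\}$ and $p=\mathbb P(A)\ge1-\alpha$. Choose $B\subset A$ with $\mathbb P(B)=p(1-\beta)$ and $\mathbb E[Y|B]=\mathrm{CoES}$. For $W=\mathbf 1_B/\mathbb P(B)-1$ we have $\mathbb E[W^2]=s_p^2$, so

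$$\mathrm{CoVaR}\le\mathrm{CoES}=\mathbb E[WY]\le s_p\le\sqrt{\nu/r}.\tag{11}$$

Together with Theorem 3.2, this settles $\rho\ge0$.

Let $\rho<0$, $p'=\min\{p,\bar p\}$ and $D=\{X>q\}\setminus B$. Then $\mathbb P(D)\le\min\{p\beta,1-\alpha\}=p'\beta$. We have $X\ge q$ on $B$ and $X\le q$ outside $B\cup D$. Therefore

$$\mathbb E[WX]=\mathbb E[X|B]\ge\mathbb E[X|D^c]\ge-\sqrt{\frac{\mathbb P(D)}{1-\mathbb P(D)}}\ge-a_{p'},$$

where the second inequality is Cauchy–Schwarz. As $s_p\le s_{p'}$, Lemma 2.2 gives $\mathrm{CoES}\le\Phi(s_{p'},a_{p'},\rho)$.

Conversely, let $p$ be a maximizer in (10). If $p=1-\alpha$, apply Theorem 3.2. Otherwise $|\rho|s_p\ge a_p$, since in the opposite case a slightly smaller $p$ would give a larger value.

Split $(0,1)$ into intervals $C,D,B$ of lengths $1-p$, $p\beta$ and $p(1-\beta)$. Put

$$v=\frac{\mathbf 1_B}{p(1-\beta)}-1,\qquad P=\frac{\mathbf 1_{C\cup B}}{1-p\beta}-1,\qquad y=|\rho|\frac P{a_p}+\sqrt{1-\rho^2}\,\frac{v-P}{\|v-P\|},$$

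omitting the last term if $\rho=-1$. Here $\|v\|=s_p$ and $\langle v,P\rangle=\|P\|^2=a_p^2$. Thus $y$ is standardized and has correlation $\rho$ with $\mathbf 1_D$. Its value on $B$ is $\langle v,y\rangle=\Phi(s_p,a_p,\rho)$, and its value on $D$ is smaller.

Let $x_\kappa$ be the standardization of $\mathbf 1_D-\kappa\mathbf 1_C$, and define $y_\kappa$ by (9). Since $1-p<\alpha\le1-p\beta$, the distress event of $x_\kappa$ is $D\cup B$. As $y_\kappa\to y$ uniformly, $\mathrm{CoVaR}_{\alpha,\beta}(y_\kappa|x_\kappa)\to\Phi(s_p,a_p,\rho)$. This proves (10).

The maximum in (10) can equal $\sqrt{\nu/r}$ only at $p=1-\alpha$, so the threshold is again $-\rho_*$. ∎

**Remark 3.2.** Atoms can change the value. At $\rho=-1$, (10) equals $\mu_2+\sigma_2\sqrt{b/(1-b)}$ with $b=\min\{\beta,1-\alpha\}$. Since $b>\tau$, this exceeds the value in Theorem 3.2.

### 3.4 Several institutions

For losses $X_1,\dots,X_k$, the vulnerability measures VCoVaR and VCoES [22, 23] condition on the event

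$$A=\bigcup_{i=1}^k\{X_i\ge\mathrm{VaR}_\alpha(X_i)\}.$$

We take them to be $\mathrm{VaR}_\beta^+(Y|A)$ and $\mathrm{ES}_\beta(Y|A)$.

Let $\mathcal G$ be the set of laws of $(X_1,\dots,X_k,Y)$ with a given mean vector and a given positive definite covariance matrix, such that no $X_i$ has an atom at its VaR. As before, $Y$ has mean $\mu_2$ and standard deviation $\sigma_2$. Let $\Gamma$ be the correlation matrix of $X=(X_1,\dots,X_k)^\top$, and let $\boldsymbol\rho$ have entries $\rho_i=\mathrm{corr}(X_i,Y)$. Put $\Lambda=\Gamma-\boldsymbol\rho\boldsymbol\rho^\top\succ0$ and $\theta=\sqrt{\alpha/(\tau r)}$.

**Theorem 3.4.** The suprema of VCoVaR and VCoES over $\mathcal G$ are at most $\mu_2+\sigma_2\sqrt{\nu/r}$. For each of them, equality holds if and only if

$$\min\big\{z^\top\Lambda^{-1}z:\ z_i\ge\theta\max\{-\rho_i,0\},\ i=1,\dots,k\big\}\le1.\tag{12}$$

**Proof.** Standardize all variables. The upper bound follows as in (11), with $p=\mathbb P(A)$ and $B\subset A$ chosen in the same way.

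For a partition $(C,D,B)$, let $Y_0$ and $Z_0$ be the standardizations of $\mathbf 1_B$ and $\mathbf 1_D/\mathbb P(D)-\mathbf 1_C/\mathbb P(C)$. Then $1,Y_0,Z_0$ is an orthonormal basis of the functions constant on the three parts. If the parts have probabilities $\alpha,\tau,r$, the values of $x_i=\rho_iY_0+z_iZ_0$ satisfy

$$x_i|_D-x_i|_C=z_i\sqrt{\frac\nu{\alpha\tau}},\qquad x_i|_B-x_i|_C=(z_i+\theta\rho_i)\sqrt{\frac\tau{\alpha\nu}}.\tag{13}$$

The constraints in (12) say that these differences are nonnegative. Also, $z^\top\Lambda^{-1}z\le1$ is equivalent to $zz^\top\preceq\Lambda$.

*Necessity.* If either supremum equals the bound, there is a sequence of laws along which $\mathrm{VCoES}\to\sqrt{\nu/r}$. Put $C=A^c$ and $D=A\setminus B$. By (11), $p\to1-\alpha$ and $\mathbb E[YY_0]\to1$. Hence $\mathbb E[(Y-Y_0)^2]\to0$ and $\mathbb E[XY_0]\to\boldsymbol\rho$. Along a subsequence, $\mathbb E[XZ_0]$ converges to some $z$. Bessel's inequality gives $\boldsymbol\rho\boldsymbol\rho^\top+zz^\top\preceq\Gamma$ in the limit.

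The quantiles $q_i=\mathrm{VaR}_\alpha(X_i)$ stay bounded by Chebyshev's inequality. Moreover, $\mathbb P(A\cap\{X_i<q_i\})=p-(1-\alpha)\to0$. By Cauchy–Schwarz, $\mathbb E[(q_i-X_i)_+\mathbf 1_A]\to0$. Since $X_i<q_i$ on $C$, the limits of $\mathbb E[X_i|D]-\mathbb E[X_i|C]$ and $\mathbb E[X_i|B]-\mathbb E[X_i|C]$ are nonnegative. These limits are the differences in (13), so (12) holds.

*Sufficiency.* Let $z$ be a minimizer in (12), and take $C=(0,\alpha)$, $D=(\alpha,\nu)$ and $B=(\nu,1)$. Let $\Sigma$ be the required correlation matrix of $(X,Y)$. Since $zz^\top\preceq\Lambda$, we have $\mathrm{Cov}(x_1,\dots,x_k,Y_0)\preceq\Sigma$.

Fix $\lambda\in(0,1)$, and let $Y_\kappa$ be the standardization of $\mathbf 1_{(\nu-\kappa,1)}$. As $\Sigma\succ0$, for small $\kappa\in(0,\tau)$ the vector

$$G=\big(\lambda x_1+\kappa(\iota-\tfrac12),\ \dots,\ \lambda x_k+\kappa(\iota-\tfrac12),\ \lambda Y_\kappa\big)^\top$$

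satisfies $\Sigma-\mathrm{Cov}(G)=LL^\top$ for some square matrix $L$.

For $\eta\in(0,\alpha)$, let $\xi$ be the vector of Legendre polynomials of degrees $2,\dots,k+2$ on $(0,\eta)$, extended by zero and normalized in $L^2(0,1)$. They are orthogonal to every function that is affine on $(0,\eta)$. Hence $(X,Y)=G+L\xi$ has mean zero and covariance $\Sigma$. Each $X_i$ is piecewise a nonconstant polynomial, so it has no atoms.

By (13), every value of $X_i$ on $(\eta,\alpha)$ is below every value on $(\alpha,1)$. Its distress event has probability $1-\alpha$, so it lies in $(0,\eta)\cup(\alpha,1)$ a.s. Thus $\mathbb P(A)\le1-\alpha+\eta$ and $\mathbb P((\alpha,1)\setminus A)\le\eta$. For small $\eta$,

$$\mathbb P\big((\nu-\kappa,1)\mid A\big)\ge\frac{r+\kappa-\eta}{1-\alpha+\eta}>1-\beta.$$

Therefore $\mathrm{VCoES}\ge\mathrm{VCoVaR}\ge\lambda\sqrt{(\nu-\kappa)/(r+\kappa)}$. Let $\kappa\downarrow0$ and then $\lambda\uparrow1$. ∎

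**Example 3.1.** If all $\rho_i\ge0$, then $z=0$ satisfies (12), whatever the correlations among the institutions. Now suppose that $\Gamma$ is the identity and $\rho_i=\rho<0$ for all $i$, with $k\rho^2<1$. By symmetry and convexity, the minimum in (12) is $k\theta^2\rho^2/(1-k\rho^2)$. Since $1/(1+\theta^2)=\rho_*^2$, Cantelli's bound is sharp exactly when $\rho\ge-\rho_*/\sqrt k$. So the threshold cannot be checked one institution at a time.

## 4 Numerical illustration

Take $\alpha=\beta=0.9$, $\mu_2=0$ and $\sigma_2=1$, so that $\rho_*\approx0.0316$. The table evaluates Theorem 3.2 and Corollary 3.1 over $\mathcal F_\rho$.

| $\rho$ | Worst CoVaR and CoES | Worst MES | Best CoVaR | Best CoES and MES |
|---|---|---|---|---|
| $-1$ | 0.314 | 0 | −3.180 | −3 |
| $-0.9$ | 4.618 | 1.308 | −3.180 | −3 |
| $-0.5$ | 8.770 | 2.598 | −3.180 | −3 |
| $0$ | 9.950 | 3 | −3.180 | −3 |
| $0.5$ | 9.950 | 3 | −2.803 | −2.598 |
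| $0.9$ | 9.950 | 3 | −1.476 | −1.308 |
| $1$ | 9.950 | 3 | −0.101 | 0 |

A moderate negative correlation gives little protection. At $\rho=-0.5$, the worst-case CoVaR is only about 12% below Cantelli's bound.

## 5 Conclusions

When $X$ has no atom at its VaR, the worst-case CoVaR and CoES coincide for every correlation and are given by (1). When atoms are allowed, they equal Cantelli's bound for $\rho\ge0$ and are given by (10) for $\rho<0$. In both settings Cantelli's bound is sharp exactly for $\rho\ge-\rho_*$. Projection onto the cone of ordered bands gives the worst and best cases over $\mathcal F_\rho$ of every functional (3) with distortions in $\mathcal H$.

Two problems are not solved here. For several institutions, we have not found the worst-case value when (12) fails. Also, the version of $\Delta$CoVaR whose benchmark is the unconditional VaR of $Y$ involves overlapping events, so Theorem 3.1 does not cover it.
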